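# From Symmetry to Perpetual Motion: Chiral Product Spaces without Pure Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what replaces minimum differentiation when a continuous symmetry of the product space rules it out. In the logit location–price game on a Riemannian manifold with a circle of isometries, we identify a torque that pushes firms along the circle and must vanish in equilibrium. For any cost exponent $\alpha\ge1$, we construct smooth tori of arbitrarily small curvature on which it cannot vanish: for each number of firms $N\ge2$, no pure equilibrium exists once choice is sufficiently noisy. This holds whether prices are set together with locations or after them. Locally isometric tori with a mirror symmetry do have an equilibrium under noisy choice, provided $N\ge3$ in the simultaneous game. For $\alpha>3/2$ and $N\ge3$, the missing equilibrium is replaced by a locally stable product cycle, whose speed we compute to leading order.

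## 1. Introduction

Existence of equilibrium is the oldest difficulty of spatial competition. The model of Hotelling (1929) has no price equilibrium when firms are close (d'Aspremont, Gabszewicz and Thisse, 1979), and continuity of demand does not remove such problems (MacLeod, 1985). The standard remedy, due to de Palma, Ginsburgh, Papageorgiou and Thisse (1985), is heterogeneity of tastes: when logit choice is noisy enough, an equilibrium exists and firms gather at the center (see also Anderson, de Palma and Thisse, 1992, and Lin, Enelow and Dorussen, 1999). Labarthe and Kerzreho (2025) carry this model to compact Riemannian manifolds. They show that a continuous symmetry prevents firms from gathering, and they assert that an equilibrium always exists under noisy choice.¹ One then expects firms to spread out along the symmetry, as they do on the circle (Salop, 1979; Economides, 1989).

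This paper asks whether they can come to rest there. We show that *the answer can turn on whether the product space has a mirror symmetry, even when its local geometry is held fixed.* Distance is symmetric, but the population of consumers may still distinguish the two directions of rotation. We call such a space *chiral*. On it, a firm can gain by standing ahead of a rival rather than behind, and the sum of these incentives is a torque on the industry.

The analysis gives four results. Each concerns a fixed number of firms and a sufficiently small intensity of choice $\beta$. First, on any compact manifold whose centers form one orbit of a circle action, limits of equilibria must have zero torque. A condition on two Fourier series makes this impossible for every $N\ge2$ (Theorems 1 and 2). Second, that condition holds on thin, slightly lopsided tori glued with a twist, which therefore have no pure equilibrium, symmetric or not, under either timing (Theorem 3). Third, gluing the same tube without a twist restores equilibrium, except in the simultaneous duopoly (Theorem 4). Fourth, on the twisted tori, with $\alpha>3/2$ and $N\ge3$, gradient adjustment has a locally stable rotating solution with speed of order $\beta^2$ (Theorem 5).

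The closest earlier results concern deterministic choice. Cancian, Bills and Bergstrom (1995) obtain non-existence when consumers can travel in one direction only. The existence theorem of Anderson, Goeree and Ramer (1997) requires that the consumer density not be too asymmetric. Here costs are symmetric, consumers are uniform, and the failure occurs in the noisy regime that is meant to cure it. Fashion cycles have been derived from consumption externalities (Karni and Schmeidler, 1990), which our model does not have. We borrow two ideas from other fields. Patterns in equivariant systems typically drift along a symmetry unless a reflection prevents it (Krupa, 1990), and third moments detect a direction that covariances miss (Ramsey and Rothman, 1996). Drift of one pattern does not exclude other equilibria, and excluding all of them is our main task.

¹ See their Corollary 3 and Theorem 1. The proof of the latter invokes geodesic convexity, which is not in its statement and fails on tori. Theorem 3 below shows that existence itself can fail without it.

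## 2. Product Space, Demand and Symmetry

### 2.1. General setup

The product space $\mathcal M$ is a compact connected Riemannian manifold, possibly with boundary. A consumer at $x$ who buys variety $y$ bears the cost $c_y(x)=d_{\mathcal M}(x,y)^\alpha$, where $\alpha\ge1$.

**Assumption 1 (Logit market).** *Consumers have unit mass, are uniform for the Riemannian volume, and buy one unit each. There are $N\ge2$ firms with a common marginal cost, normalized to zero. Firm $i$, with location $y_i$ and price $p_i\ge0$, is chosen with probability*
$$f_i(x)=\frac{e^{-\beta(p_i+c_{y_i}(x))}}{\sum_j e^{-\beta(p_j+c_{y_j}(x))}}.$$

We write $\mathbb E$ for the average over consumers, so profit is $\Pi_i=p_i\,\mathbb Ef_i$. It is convenient to set
$$n=N-1,\qquad u_i=\beta p_i,\qquad u_0=N/n,\qquad \pi_i=n\beta\,\Pi_i=n\,u_i\,\mathbb Ef_i .$$
In the *simultaneous game*, each firm chooses $(y_i,p_i)$ at once. In the *two-stage game*, prices are chosen after locations are observed. An *equilibrium* is always in pure strategies, and is subgame perfect in the second case.

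The centers of the market, or Fréchet $\alpha$-means, are the minimizers of $D(y)=\mathbb E c_y$.

**Assumption 2 (A circle of centers).** *The circle $\mathbb R/\mathbb Z$ acts smoothly on $\mathcal M$ by isometries $y\mapsto t\cdot y$, and the minimizers of $D$ form a single orbit $\{t\cdot o\}$.*

### 2.2. Overlap and Handedness

**Definition 1.** The *overlap* and the *handedness* of the market are
$$C(t)=\operatorname{Cov}(c_{t\cdot o},c_o),\qquad S(t)=\mathbb E\big[(c_{t\cdot o}-c_o)^3\big].$$
The *torque* of a configuration $(\theta_1\cdot o,\dots,\theta_N\cdot o)$ is
$$T(\boldsymbol\theta)=\frac1{N^2}\sum_{i,j}S'(\theta_i-\theta_j).$$

Both functions are continuously differentiable (Appendix A.1). By invariance of the volume, $C$ is even and $S$ is odd. We write their Fourier series as
$$C(t)=C_0+\sum_{k\ge1}C_k\cos2\pi kt,\qquad S'(t)=\sum_{k\ge1}S_k\cos 2\pi kt .$$
Since $C$ is an autocovariance, $C_k\ge0$. A *mirror* is an isometry that fixes $o$ and reverses the action. If a mirror exists, then $S$ is also even, and so $S\equiv0$.

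**Example 1 (A running example).** Let $\rho$ be a smooth positive function of period one, let $\ell>0$, and let $s\in[0,1)$. The torus $\mathcal M(\rho,\ell,s)$ is the plane with metric
$$dr^2+\ell^2\rho(r)^2d\theta^2,\qquad\text{modulo}\qquad (r,\theta)\sim(r,\theta+1)\sim(r+1,\theta+s).$$
It is a tube of girth $\ell\rho(r)$ whose ends are glued with the *twist* $s$. The circle acts by translating $\theta$. The area and the Gaussian curvature $-\rho''/\rho$ do not depend on the twist. By Nash's embedding theorem, each such torus is a feasible set in some Euclidean space of characteristics.

## 3. Game Analysis under Noisy Choice

Put $e_i=\beta(c_{y_i}-D(o))$, and regard $e=(e_1,\dots,e_N)$ as a vector of bounded functions with the supremum norm.

**Lemma 1 (Prices).** *For small $\|e\|$, the price game has a unique equilibrium $u(e)$. It is smooth in $e$, and $u_i(e)=u_0+O(\max_j|\mathbb Ee_j|+\|e\|^2)$.*

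*Proof.* Best prices are positive and satisfy $u_i=\mathbb Ef_i/\mathbb E[f_i(1-f_i)]$. Applying this to the cheapest and the dearest firm gives
$$1+e^{-2\|e\|}/n\le u_i\le1+e^{2\|e\|}/n .$$
At $e=0$ and $u_i=u_0$, the Jacobian of $(\partial_{u_i}\pi_i)_i$ has diagonal entries $-n/N$ and off-diagonal entries $1/N^2$. It is therefore negative definite. The implicit function theorem gives a unique solution of the first-order conditions, smooth in $e$. Its derivative at zero depends only on the means $\mathbb Ee_j$.

At $e=0$, each firm's payoff against $u_0$ has a unique maximum, which is nondegenerate. Payoffs tend to zero at high own prices, uniformly for small $e$. Hence the solution remains a global best response. ∎

In the two-stage game, $\pi_i$ will denote the payoff after substituting $u(e)$. Let $\partial_i$ be the derivative when firm $i$ alone is rotated. With $Q=N^2-N+1$, define the following constants.

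| | $A_N$ | $B_N$ |
|---|---|---|
| simultaneous | $\dfrac{N-2}{N^2}$ | $1$ |
| two-stage | $\dfrac1{N^2}\Big(\dfrac2{N-1}+\dfrac{(N-2)^2(N+1)}{Q}\Big)$ | $\dfrac{N^2+N-4}{Q}$ |

All of them are positive, except $A_2$ in the simultaneous game.

**Lemma 2 (Three forces).** *Let $\beta\to0$. In the simultaneous game, hold prices fixed at $u_i=u_0+o(1)$.*

1. *Moving firm $i$ to $o$ raises $\pi_i$ by $\kappa\beta\,(D(y_i)-D(o))+o(\beta)$, where $\kappa>0$ depends only on $N$ and the timing.*
2. *Suppose that $y_i\to\theta_i\cdot o$ for every $i$ and, in the simultaneous game, that $u_i=u_0+o(\beta)$. Then, uniformly in $\boldsymbol\theta$,*
$$\partial_i\pi_i=-A_N\beta^2\sum_{j\ne i}C'(\theta_i-\theta_j)+o(\beta^2),\tag{3.1}$$
$$\sum_i\partial_i\pi_i=\tfrac16B_N\,\beta^3\,T(\boldsymbol\theta)+o(\beta^3).\tag{3.2}$$

The proof is in Appendix A.1. The three forces act at three different orders. The first draws firms to the central orbit. The second spaces them along it, and cancels when summed over firms. The third is the weakest, but the stronger forces cannot offset it because they contribute nothing to the sum.

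## 4. The geometric force behind non-existence

### 4.1. Equilibrium requires zero torque

**Theorem 1 (The Zero-Torque Condition).** *Under Assumptions 1 and 2, consider the simultaneous game with $N\ge3$ or the two-stage game with $N\ge2$. Suppose that equilibria exist along a sequence $\beta\to0$. Then every limit point of their locations has the form $(\theta_i\cdot o)_i$, where*

1. *each $\theta_i$ minimizes $t\mapsto\sum_{j\neq i}C(t-\theta_j)$;*
2. *$T(\boldsymbol\theta)=0$.*

*Proof.* By the first part of Lemma 2, $D(y_i)\to D(o)$. Limit points therefore lie on the central orbit, and Lemma 1 gives $u_i=u_0+o(\beta)$. Integrating (3.1) along a rotation of firm $i$ gives the first claim. Each $\partial_i\pi_i$ vanishes in equilibrium, so (3.2) gives the second. ∎

*Remark 1 (An exact identity).* Let $H=\sum_i f_i^2$ be the local Herfindahl index, and let $W=\log\sum_je^{-\beta(p_j+c_{y_j})}$ be scaled consumer surplus. Let a prime denote the derivative when all firms are rotated. From $f_i'=-f_i(\beta c_{y_i}'+W')$ and $\mathbb EH'=\mathbb EW'=0$, one obtains at fixed prices
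$$\sum_i\partial_i\,\mathbb Ef_i=-\mathbb E[HW'] .$$
Each orbit of consumers traces a loop in the $(W,H)$ plane. At any $\beta$, a simultaneous equilibrium requires these loops to enclose zero signed area on average.

### 4.2. A spectral condition precludes every equilibrium

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $C_1>0$, that $\sum_k|S_k|<\infty$, and that for some $\gamma\neq0$ and all $k\ge2$,*
$$C_k\le1.01\,k^{-4}C_1,\qquad S_1/\gamma\ge-0.065,\qquad S_k/\gamma\ge0.73\,k^{-4}.\tag{4.1}$$
*Then for every $N\ge2$ there is $\beta_0(N)>0$ such that neither game has an equilibrium for $0<\beta<\beta_0(N)$.*

*Proof.* Leave the simultaneous duopoly aside at first. If the claim fails, some $\boldsymbol\theta$ satisfies both conclusions of Theorem 1. Put $Z_k=N^{-1}\sum_je^{2\pi\mathrm ik\theta_j}$. We derive incompatible bounds on $|Z_1|$.

*Lower bound.* We have $0=T=\sum_kS_k|Z_k|^2$, so (4.1) gives
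$$\sum_{k\ge2}k^{-4}|Z_k|^2\le0.09\,|Z_1|^2.\tag{4.2}$$
The $Z_k$ cannot all vanish, since an atomic measure is not uniform. Thus $Z_1\ne0$, and after a rotation $Z_1>0$. The first-order condition for $\theta_j$ is
$$\sum_{k\ge1}kC_k\operatorname{Im}\big(e^{2\pi\mathrm ik\theta_j}\overline{Z_k}\big)=0 .$$
By (4.1), the Cauchy–Schwarz inequality and (4.2),
$$Z_1^2\sin^22\pi\theta_j\le\Big(1.01\sum_{k\ge2}k^{-3}|Z_k|\Big)^2\le1.01^2\Big(\frac{\pi^2}6-1\Big)(0.09)\,Z_1^2\le0.06\,Z_1^2 .$$
Hence $\cos4\pi\theta_j\ge0.88$ for every $j$, and $|Z_2|\ge0.88$. Returning to (4.2),
$$Z_1^2\ge\frac{0.88^2}{16\times0.09}>0.53 .$$

*Upper bound.* A minimum is at most an average, so $\sum_{j\neq i}(C(\theta_i-\theta_j)-C_0)\le0$. Summing over $i$ gives
$$\sum_{k\ge1}C_k|Z_k|^2\le\frac1N\sum_{k\ge1}C_k\le\frac12\sum_{k\ge1}C_k .$$
Since $|Z_2|^2>1/2$, the terms with $k=2$ may be dropped from both ends. This yields
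$$Z_1^2\le\frac12\Big(1+1.01\sum_{k\ge3}k^{-4}\Big)<0.52,$$
a contradiction.

*The simultaneous duopoly.* Here a standard imitation argument suffices. Let $\Lambda=\mathbb Ef_1$ in equilibrium. Each firm can copy its rival, so $u_1\Lambda\ge u_2/2$ and $u_2(1-\Lambda)\ge u_1/2$. Multiplying these gives $\Lambda=1/2$, and then $u_1=u_2$. Copying is thus a best response, and its price condition gives $u_1=2$.

At any best response with $u_1=2$ and share $1/2$, the price condition reads $\mathbb E[f_1(1-f_1)]=1/4$. This forces $f_1\equiv1/2$, so firm 1 is located at $y_2$. Now deviations to $t\cdot y_2$ and $(-t)\cdot y_2$ at this price yield shares that sum to one. Both are therefore best responses, and $y_2$ is a fixed point of the action. For small $\beta$ this is impossible: by Lemma 2, $y_2$ is near the central orbit, which contains no fixed point because $C_1>0$. ∎

The proof has a simple reading. To cancel the torque, most firms would have to crowd on one side of the orbit. One of them would then prefer to leave the crowd.

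## 5. The consequences of a twist on the market outcome

We return to Example 1.

**Assumption 3 (A unique central section).** *The function $D_0(r)=\int_{-1/2}^{1/2}|x|^\alpha\rho(r+x)\,dx$ has a unique minimizer $r_*$ modulo one, and $D_0''(r_*)>0$.*

**Definition 2.** The *imbalance* of the tube is
$$\eta=\frac{I_--I_+}{I_-+I_+},\qquad I_+=\int_{r_*}^{r_*+1/2}\rho^{-2},\qquad I_-=\int_{r_*-1/2}^{r_*}\rho^{-2}.$$

**Example 2.** For $0<\varepsilon<1$, the profile $\rho_0=1+\varepsilon\cos2\pi r$ satisfies Assumption 3 with $r_*=0$ and $\eta=0$. The functions $r^{\alpha-1}$ and $\rho_0^{-3}$ are linearly independent on $(0,1/2)$. Choose a smooth $g$ supported there with $\int gr^{\alpha-1}=0\ne\int g\rho_0^{-3}$, and extend it periodically. For small $\varepsilon'\neq0$, the profile $\rho_0+\varepsilon'g$ still satisfies Assumption 3 with $r_*=0$, and its imbalance is nonzero. Both the imbalance and the curvature can be made arbitrarily small.

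**Lemma 3 (Thin tori).** *Fix $\alpha\ge1$, a twist $s$, and a profile $\rho$ satisfying Assumption 3. The following hold for all small $\ell$.*

1. *$D$ depends only on $r$. It has a unique minimizer $r_\ell$, and $D''(r_\ell)>0$.*
2. *$C_1>0$, and $C_k\le1.01\,k^{-4}C_1$ for all $k\ge1$. If $\alpha>3/2$, then also $C_k\ge0.99\,k^{-4}C_1$.*
3. *Suppose that $s\notin\{0,\frac12\}$ and $0<|\eta|<\eta_0(s)$, where $\eta_0(s)>0$ depends only on $s$. Then there is $\gamma$, of the sign of $\eta(2s-1)$, such that*
$$\Big|\frac{S_k}{\gamma}-\frac1{k^4}+\frac{21}{2\pi^2k^6}\Big|\le\frac{10^{-3}}{k^4}\qquad(k\ge1).$$
4. *For every $N$, the simultaneous payoffs have an expansion*
$$\pi_i=\pi_i^0(u)+\beta\sum_j\nu_{ij}(u)D(y_j)+\beta^2\pi_i^2(u,\mathbf y)+O(\beta^3),\qquad \nu_{ii}<0,\tag{5.1}$$
*valid with two derivatives in $(u,\mathbf y)$, for $u$ near $u_0$. Two-stage payoffs have an expansion of the same form without the argument $u$.*

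The proof is in Appendices A.2–A.4. By (3.1), when all firms are on the central orbit and $u_j=u_0$, the term $\pi_i^2$ equals $-A_N\sum_{j\ne i}C(\theta_i-\theta_j)$ up to terms independent of $\theta_i$.

### 5.1. A twist precludes equilibrium

**Theorem 3 (Non-existence).** *Let $\alpha\ge1$ and $s\notin\{0,\frac12\}$. Let $\rho$ satisfy Assumption 3 with $0<|\eta|<\eta_0(s)$. There is $\ell_0>0$ such that every torus $\mathcal M(\rho,\ell,s)$ with $\ell<\ell_0$ has the following property. For each $N\ge2$ and all sufficiently small $\beta>0$, neither the simultaneous game nor the two-stage game has a pure equilibrium.*

*Proof.* The first part of Lemma 3 gives Assumption 2. Since $21/(2\pi^2)<1.064$, the second and third parts give (4.1) and the summability of $(S_k)$. Theorem 2 applies. ∎

The torque comes from consumers on the far side of the torus, who can reach a central firm along either half of the tube. The twist makes the two routes favor different angles. The imbalance makes one route more sensitive to the angle than the other. The cheaper of the two costs is then a lopsided function of the firm's angle.

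### 5.2. A mirror restores equilibrium

A *polygon* is a profile with a common price in which firm $j$ is located at $(r,\theta+j/N)$.

**Theorem 4 (Existence).** *Let $\alpha\ge1$ and $s\in\{0,\frac12\}$. Let $\rho$ satisfy Assumption 3, and let $\ell$ be small. For each $N\ge3$ in the simultaneous game, and each $N\ge2$ in the two-stage game, some polygon is an equilibrium for all sufficiently small $\beta$.*

*Proof.* We treat the simultaneous game. The two-stage proof is the same with the variable $u$ omitted.

On polygons, all firms have the same first-order conditions. The reflection $\theta\mapsto-\theta$ is an isometry for these twists, so the angular condition holds automatically. The other two conditions are
$$\beta^{-1}\partial_{r_i}\pi_i=0,\qquad\partial_{u_i}\pi_i=0.\tag{5.2}$$
At $\beta=0$ they reduce to $D'(r)=0$ and $1-u/u_0=0$. The implicit function theorem gives a solution $(r_\beta,u_\beta)=(r_\ell,u_0)+O(\beta)$.

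It remains to exclude all deviations of the firm at angle zero. Put $U(t)=\sum_{j=1}^{N-1}C(t-j/N)$. Using $1-\cos kz\le k^2(1-\cos z)$,
$$\begin{aligned}U(t)-U(0)&=\sum_{N\nmid k}C_k(1-\cos2\pi kt)-(N-1)\sum_{N\mid k}C_k(1-\cos2\pi kt)\\&\ge C_1(1-\cos2\pi t)\Big(1-1.01\,\frac{\pi^2}6\,\frac{N-1}{N^2}\Big)\ \ge\ \tfrac12C_1(1-\cos2\pi t).\end{aligned}$$
So $U$ has a unique minimum at zero, and $U''(0)>0$.

Best responses exist, and their scaled prices are bounded as $\beta\to0$. Every best response $(u,r,\theta)$ converges to $(u_0,r_\ell,0)$: the limit of the payoff determines $u$, the term of order $\beta$ then determines $r$, and the term of order $\beta^2$ determines $\theta$.

Take a small fixed convex neighborhood of this point. Multiply the firm's Hessian on both sides by $\operatorname{diag}(1,\beta^{-1/2},\beta^{-1})$. By (5.1), the result converges uniformly there to a diagonal matrix with negative entries. The payoff is therefore strictly concave on the neighborhood for small $\beta$. Its only critical point there is $(u_\beta,r_\beta,0)$, which must be the best response. ∎

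With the same $\rho$ and $\ell$, the tori of Theorems 3 and 4 have the same area, curvature and universal cover. None of these decides whether an equilibrium exists.

### 5.3. Additional attributes do not restore equilibrium

**Corollary 1.** *Let $\alpha=2$, let $\mathcal M$ be as in Theorem 3, and let $\mathcal B$ be a Euclidean or hyperbolic ball of any dimension and radius. The conclusion of Theorem 3 holds on $\mathcal M\times\mathcal B$.*

*Proof.* Squared distances add, and $\mathcal B$ has a unique Fréchet mean by strict convexity. Thus Assumption 2 holds, $C$ changes by a constant, and $S$ is unchanged. Theorem 2 applies. ∎

## 6. Dynamics and perpetual product cycles

We use the adjustment process of Labarthe and Kerzreho (2025) for the simultaneous game, with fixed rates $\lambda_p,\lambda_y>0$:
$$\dot p_i=\lambda_p\,\partial_{p_i}\Pi_i,\qquad\dot y_i=\lambda_y\nabla_{y_i}\Pi_i .$$

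**Theorem 5 (The rotating market).** *Take a torus as in Theorem 3, and let $N\ge3$. For all small $\beta$, the dynamics has a solution in which a polygon rotates at constant price, with angular velocity*
$$\omega=\frac{\lambda_y\,\beta^2}{6N(N-1)\,\ell^2\rho(r_\ell)^2}\sum_{m\ge1}S_{mN}+o(\beta^2).$$
*The leading coefficient is nonzero and has the sign of $\eta(2s-1)$. If $\alpha>3/2$, this periodic orbit is locally exponentially stable.*

*Proof.* The solution $(r_\beta,u_\beta)$ of (5.2) was obtained without using the mirror. At this polygon $\dot r_i=\dot u_i=0$, and all firms have the same angular velocity
$$\dot\theta_i=\frac{\lambda_y\,\partial_i\pi_i}{n\beta\ell^2\rho(r_\beta)^2}.$$
The prices solve the first-order conditions of Lemma 1, so $u_\beta=u_0+o(\beta)$ and (3.2) applies. For a polygon, $T=\sum_mS_{mN}$, and every term has the sign of $\gamma$. This gives the formula and the sign.

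For stability, identify profiles that differ by a common rotation, so that the orbit becomes a rest point. By (5.1), its Jacobian in the variables $\mathbf r$ and $(\mathbf u,\boldsymbol\theta)$ is
$$\begin{pmatrix}-aI+o(1)&o(1)\\O(\beta)&\beta(L+o(1))\end{pmatrix},\qquad a>0,\qquad L=\begin{pmatrix}L_u&0\\ *&L_\theta\end{pmatrix}.$$
There are $N$ eigenvalues that tend to $-a$. By taking a Schur complement, the others, divided by $\beta$, tend to the eigenvalues of $L$.

The block $L_u$ is a positive multiple of the negative definite matrix in Lemma 1. The block $L_\theta$ comes from a circulant matrix. Its eigenvalues are negative multiples of the following numbers, for $1\le m\le N-1$:
$$\sum_{j=0}^{N-1}C''\Big(\frac jN\Big)\Big(1-\cos\frac{2\pi mj}N\Big)=2\pi^2N\Big(\sum_{k\equiv m}k^2C_{|k|}-\sum_{k\equiv0}k^2C_{|k|}\Big).$$
The sums on the right run over nonzero integers, and congruences are modulo $N$. We have
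$$\sum_{k\equiv m}k^{-2}=\frac{\pi^2}{N^2\sin^2(\pi m/N)}\ge\frac{\pi^2}{N^2},\qquad\sum_{k\equiv0}k^{-2}=\frac{\pi^2}{3N^2}.$$
Since $0.99>1.01/3$, the second part of Lemma 3 makes each of these numbers positive. All eigenvalues of the Jacobian thus have negative real part. ∎

Along the cycle, prices, market shares and profits never change. Each firm keeps redesigning its product, and the gain from doing so is exactly cancelled by the redesigns of its rivals.

## 7. Concluding Remarks

**Heterogeneity and existence.** On a segment, noise restores equilibrium because the pull toward the center dominates every strategic effect. Along a continuous symmetry there is no such pull. A third-order effect can then decide existence, however small $\beta$ is.

**Exact symmetry is not essential.** Fix $N$ and a small $\beta$ in Theorem 3. Equilibrium prices are bounded, and payoffs depend continuously on the metric, so limits of equilibria are equilibria. Non-existence therefore persists for all uniformly nearby metrics, including those with no symmetry.

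**Future directions.** Our bound on $\beta$ depends on $N$, and we do not know whether one bound serves for all $N$. Stability of the cycle for $\alpha\le3/2$ is also open, as is the global behavior of the dynamics.

## Appendix A. Formal Proofs

### A.1. The three forces

*Proof of Lemma 2.* Since $c_{t\cdot y}(x)=c_y((-t)\cdot x)$ and $c_y$ is Lipschitz, the derivative $c_y'$ under rotation exists almost everywhere and is bounded. Dominated convergence lets us differentiate expectations. Invariance of the volume gives
$$\mathbb E\big[F(e_1,\dots,e_N)'\big]=0\quad\text{for smooth }F,\tag{A.1}$$
where the prime rotates all firms. As $y$ varies, $c_y$ is continuous in the supremum norm, so its bounded derivative $c_y'$ is weak-\* continuous. Expressions of the form $\mathbb E[F(c_{y_1},\dots,c_{y_N})c_{y_i}']$ are therefore continuous in $\mathbf y$.

Write $e_i=\delta_i+\tilde e_i$, where $\delta_i=\mathbb Ee_i$. A bar denotes an average over firms. Set
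$$w_i=\tilde e_i-\overline{\tilde e},\qquad m=\overline{w^2},\qquad\tau=\mathbb E[m\,\bar e'].$$
From (A.1),
$$\sum_i\mathbb E[w_ie_i']=0,\qquad\sum_i\mathbb E[w_i^2e_i']=\sum_i\mathbb E[m\,e_i']=N\tau,\qquad \tau=\frac1{N^2}\sum_{i,j}\mathbb E[\tilde e_i^2e_j'].\tag{A.2}$$
On the central orbit, put $c_i=c_{y_i}-D(o)$. Then $C'(\theta_i-\theta_j)=\mathbb E[c_i'c_j]$, and (A.1) gives
$$S'(\theta_i-\theta_j)=3\,\mathbb E[(c_i-c_j)^2c_i']=3\,\mathbb E[c_j^2c_i'+c_i^2c_j'].$$
Thus, under the hypotheses of the second part, $\delta=o(\beta)$ and
$$\beta^{-2}\,\mathbb E[w_ie_i']\to-\frac1N\sum_{j\ne i}C'(\theta_i-\theta_j),\qquad\beta^{-3}\tau\to\frac{T(\boldsymbol\theta)}6.\tag{A.3}$$
Finally, with $z_i=u_i+e_i-\bar u-\bar e$,
$$\begin{aligned}Nf_i&=1-z_i+\tfrac12\big(z_i^2-\overline{z^2}\big)-\tfrac16\big(z_i^3-\overline{z^3}\big)+\tfrac12z_i\overline{z^2}+O(|z|^4),\\ N^2f_i^2&=1-2z_i+2z_i^2-\overline{z^2}-\tfrac43z_i^3+\tfrac13\overline{z^3}+2z_i\overline{z^2}+O(|z|^4).\end{aligned}\tag{A.4}$$

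*Simultaneous game.* The derivative of $f_i$ in $e_i$ is $-f_i(1-f_i)$. This gives the first part with $\kappa=n/N$, and also
$$\partial_i\pi_i=-nu_i\,\mathbb E[f_i(1-f_i)e_i'].$$
In the second part, $z_i-w_i$ is a constant of size $o(\beta)$, and $\mathbb Ee_i'=0$. So (A.4) yields
$$\partial_i\pi_i=\Big(1-\frac2N\Big)\mathbb E[w_ie_i']-\Big(\frac12-\frac2N\Big)\mathbb E[w_i^2e_i']+\Big(\frac12-\frac1N\Big)\mathbb E[m\,e_i']+o(\beta^3).$$
By (A.2), the sum over firms is $\tau+o(\beta^3)$. Now (A.3) gives (3.1) and (3.2).

*Two-stage game.* The reduced payoff is a smooth function of $e$ whose differential is integration against bounded functions. Its Taylor expansion may therefore be differentiated along rotations, and the remainder after degree three contributes $O(\beta^4)$.

The price condition is
$$\frac1{u_i}=1-\frac{1+R_i}N,\qquad R_i=\frac{\mathbb E[N^2f_i^2]}{\mathbb E[Nf_i]}-1 .$$
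Hence $u_i=u_0(1+R_i/n)+O(R_i^2)$. To first order $R_i=-\mathbb Ez_i$, and solving gives
$$\pi_i=1-\frac{Nn}{Q}(\delta_i-\bar\delta)+O(\|e\|^2).$$
This proves the first part with $\kappa=n^2/Q$.

For fixed $\delta$, the payoff has no term linear in $\tilde e$, because $\mathbb E\tilde e=0$. Terms in $\delta$ alone are unchanged by rotations. Terms linear in $\delta$ and quadratic in $\tilde e$ contribute $o(\beta^3)$. For the second part we may thus take $\delta=0$.

Put
$$a_i=\mathbb Ew_i^2,\qquad b_i=\mathbb Ew_i^3,\qquad g_i=\mathbb E[w_im],\qquad v_i=u_i-\bar u=O(\|e\|^2).$$
Modulo terms of order four, (A.4) gives
$$N\mathbb Ef_i=1-v_i+\tfrac12(a_i-\bar a+g_i)-\tfrac16(b_i-\bar b),$$
$$R_i=X_i-v_i+\bar a-\bar b,\qquad X_i=\tfrac32(a_i-\bar a+g_i)-\tfrac76(b_i-\bar b).$$
Since $\bar X=0$, the price condition gives $v_i=NX_i/Q$. Substituting,
$$\pi_i=1+\frac{\bar a-\bar b}n+\frac{Q-3}{2Q}(a_i-\bar a+g_i)-\frac{Q-7}{6Q}(b_i-\bar b).$$
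We have $\partial_ia_i=\frac{2n}N\mathbb E[w_ie_i']$ and $\partial_i\bar a=\frac2N\mathbb E[w_ie_i']$. With (A.3), these give (3.1).

The averages $\bar a$ and $\bar b$ are invariant under a common rotation. By (A.2),
$$\sum_i\partial_ia_i=0,\qquad\sum_i\partial_ib_i=3n\tau,\qquad\sum_i\partial_ig_i=(n+2)\tau .$$
The total is $\tau\,[(Q-3)(n+2)-(Q-7)n]/(2Q)=B_N\tau$, which gives (3.2). ∎

### A.2. Distances on a thin torus

*Proof of Lemma 3, parts 1 and 4.* Parametrize geodesics of the covering plane by $[0,1]$. They satisfy
$$\rho^2\dot\theta=P,\qquad\ddot r=\ell^2P^2\rho'/\rho^3,$$
with $P$ constant. If a geodesic joins $(r,0)$ to $(r+x,\theta)$ with $|x|,|\theta|\le2$, these equations bound $P$ and $\dot r(0)$. At $\ell=0$, the map $(\dot r(0),P)\mapsto(x,\theta)$ is a diffeomorphism. For small $\ell$, the geodesic is therefore unique and smooth in $(r,x,\theta,\ell^2)$.

Its squared length is even in $\theta$, and equals $x^2$ when $\theta=0$ or $\ell=0$. So it has the form
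$$E(r,x,\theta)=x^2+\ell^2\theta^2\chi(r,x,\theta,\ell^2),$$
with $\chi$ smooth and even in $\theta$. The first variation formula $\partial_\theta E=2\ell^2P$ gives
$$\chi|_{\ell=0}=\chi_0(r,x):=\Big(\int_0^1\rho(r+tx)^{-2}dt\Big)^{-1}.$$

Shrinking the angular component of a curve shortens it, so $E$ increases with $|\theta|$. Let $\|\theta\|$ be the distance from $\theta$ to $\mathbb Z$. For a firm at $(r,0)$ and $0\le x\le1$, only the lifts at heights $r$ and $r+1$ can be nearest. Hence
$$c(r+x,\theta)=\min\big\{E(r,x,\|\theta\|),\ E(r,x-1,\|\theta-s\|)\big\}^{\alpha/2}.\tag{A.5}$$
The points of the plane nearest to the lift $(r,0)$ thus form a cell
$$|\theta|\le\tfrac12,\qquad X_-(r,\theta)\le x\le X_+(r,\theta).$$
By the implicit function theorem, $X_\pm$ are smooth in $r$ and piecewise smooth in $\theta$. They equal $\pm\frac12+O(\ell^2)$, and their $r$-derivatives are $O(\ell^2)$.

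The function $D(r)$ is the integral of $E^{\alpha/2}\rho(r+x)/\int_0^1\rho$ over this cell. The first two $r$-derivatives of $E^{\alpha/2}$ are $O(\ell^2\theta^2E^{\alpha/2-1})=O(\ell)$. So $D$ converges to $D_0/\int_0^1\rho$ with two derivatives. This proves the first part, and shows that $r_\ell\to r_*$.

For the fourth part, fix $\ell$ and a smooth function $F$. The gradient of $\mathbb EF(c_{y_1},\dots,c_{y_N})$ in $y_i$ is the integral of $F_i\nabla_yc_{y_i}$ over the cell of $y_i$. Inside the cell, the cost is smooth away from $y_i$. Its Hessian is $O(1/d_{\mathcal M}(x,y_i))$, which is integrable in dimension two. The sides of the cell move smoothly with $y_i$. The second derivatives are therefore
$$\mathbb E[F_{ij}\nabla c_{y_i}\otimes\nabla c_{y_j}]+\mathbf 1_{i=j}\int F_i\,d\mu_{y_i}.$$
Here $\mu_y$ is the finite matrix-valued measure made of the Hessian inside the cell and the boundary term on its sides. It is weakly continuous in $y$.

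These second derivatives are continuous, and are bounded in terms of the first two derivatives of $F$. Payoffs and price conditions are thus smooth functions of $(u,\beta)$ with values in $\mathcal C^2(\mathcal M^N)$. Taylor's formula gives (5.1). The implicit function theorem in $\mathcal C^2(\mathcal M^N)$ gives the two-stage version. The sign of $\nu_{ii}$ is that found in the first part of Lemma 2. ∎

### A.3. The spectrum of the overlap

*Proof of Lemma 3, part 2.* Take $o=(r_\ell,0)$. Let $\varphi_x(\theta)=c_o(r_\ell+x,\theta)$ be the cost along the row of consumers at height $x$. Then
$$C_k=\frac{2}{\int_0^1\rho}\int_{-1/2}^{1/2}|\hat\varphi_x(k)|^2\rho(r_\ell+x)\,dx\qquad(k\ge1).$$
The rows with $\frac12-|x|=O(\ell^2)$, where two routes may compete, have $\varphi_x''\le O(\ell^2)$ in the sense of distributions. By periodicity, $\varphi_x'$ has total variation $O(\ell^2)$ there. These rows contribute $O(\ell^6k^{-4})$.

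On every other row with $x\neq0$, we have $\varphi_x=E^{\alpha/2}$ for $|\theta|\le\frac12$. Two integrations by parts give
$$(2\pi k)^2\hat\varphi_x(k)=\int_{-1/2}^{1/2}\varphi_x''(\theta)\big((-1)^k-\cos2\pi k\theta\big)d\theta.\tag{A.6}$$
For fixed $x$, the function $\ell^{-2}\varphi_x''$ converges uniformly to the constant $\alpha|x|^{\alpha-2}\chi_0(r_*,x)$. By Fatou's lemma, $\liminf\ell^{-4}C_1>0$. The exceptional rows are therefore negligible.

*Case $\alpha>3/2$.* We have $\ell^{-2}|\varphi_x''|=O(1+|x|^{\alpha-2})$, which is square integrable. By dominated convergence, $\ell^{-4}k^4C_k$ tends to a positive constant independent of $k$, uniformly in $k$. Both bounds follow.

*Case $1\le\alpha\le3/2$.* Write $\varphi_x=\Phi\circ\vartheta$, where
$$\Phi(z)=(x^2+bz^2)^{\alpha/2},\qquad b=\ell^2\chi_0(r_\ell,x),\qquad\vartheta=\theta\sqrt{\chi/\chi_0}.$$
The function $\vartheta$ is odd and equals $\theta+O(\ell^2)$ with two derivatives. Also,
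$$\Phi''(z)=\alpha b\,(x^2+bz^2)^{\alpha/2-1}\,\frac{x^2+(\alpha-1)bz^2}{x^2+bz^2}$$
is nonnegative and decreasing in $|z|$. The same holds for $\psi=\Phi''\circ\vartheta$. Since $|\Phi'\circ\vartheta|=O(\int\psi)$, the chain rule gives $\|\varphi_x''-\psi\|_{L^1}=O(\ell^2)\int\psi$.

Now $\psi$ is a positive mixture of indicators of intervals $[-a,a]$ with $a\le\frac12$. For each such interval,
$$\Big|\int_{-a}^a\big((-1)^k-\cos2\pi k\theta\big)d\theta\Big|\le2a+\frac{|\sin2\pi ka|}{\pi k}\le\int_{-a}^a(1+\cos2\pi\theta)\,d\theta,$$
and the last integral is at least $2a$. So (A.6) gives $k^2|\hat\varphi_x(k)|\le(1+O(\ell^2))|\hat\varphi_x(1)|$, uniformly in $x$ and $k$. Squaring and integrating proves the upper bound. ∎

### A.4. The spectrum of the handedness

*Proof of Lemma 3, part 3.*

*Step 1: reduction to the far side.* A row on which only one branch of (A.5) is active has a cost that is symmetric about some angle. It contributes nothing to $S$.

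Write $\chi_0(r_*,\pm\frac12)=\bar\chi(1\pm\eta)$, which agrees with Definition 2. Put $x=\frac12+\frac12\ell^2\bar\chi h$. For small $\ell$, all rows with two active branches have $|h|<1$. On $|h|\le1$, rescale the cost as
$$\phi_h(\theta)=\frac{c_o(r_\ell+x,\theta)-(1-x)^\alpha}{\alpha2^{1-\alpha}\bar\chi\,\ell^2}=\min\big\{\phi^+(h,\|\theta\|),\ \phi^-(h,\|\theta-s\|)\big\}.$$
The functions $\phi^\pm$ are smooth and even in their second argument. As $\ell\to0$, they converge with all derivatives:
$$\phi^+(h,z)\to h+(1+\eta)z^2,\qquad\phi^-(h,z)\to(1-\eta)z^2.\tag{A.7}$$
Thus $S=\Gamma\ell^8I$ for a constant $\Gamma>0$, where
$$I(t)=\int_{-1}^1\int_0^1\big(\phi_h(\theta-t)-\phi_h(\theta)\big)^3d\theta\;\varrho(h)\,dh$$
and the weight $\varrho$ tends to one with all derivatives. Let $I^\eta$ be this integral for the limiting data. The substitution $(h,\theta)\mapsto(-h,s-\theta)$ shows that $I^0=0$.

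*Step 2: smooth dependence.* Take the limiting data with $\eta=0$. The second branch is active where $h>\|\theta-s\|^2-\|\theta\|^2$. The right side is piecewise linear. Its minimum is at $\frac12$, its maximum is at $s+\frac12$, and its slopes are $-2s$ and $2(1-s)$.

On a row with two branches, the second is therefore active on an arc $[\theta_0,\theta_0+\sigma]$ containing $\frac12$, whose complement contains $s+\frac12$. Explicitly,
$$h=s(1-s)(2\sigma-1),\qquad\theta_0=\tfrac12-(1-s)\sigma,\qquad0\le\sigma\le1 .$$
Both slopes are nonzero. By the implicit function theorem, the same description holds for all nearby data, with $h$ and $\theta_0$ smooth functions of $\sigma\in[0,1]$.

Use the coordinates $\xi=\theta-\theta_0$ and $\zeta=\theta-\theta_0-\sigma$, modulo one. Up to a null set, the rows with two branches become the unit square. The cost and the weight are smooth on each of the closed triangles $\xi\le\zeta$ and $\xi\ge\zeta$. The shift in $\theta$ becomes $(\xi,\zeta)\mapsto(\xi-t,\zeta-t)$.

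The lines $\xi=t$, $\zeta=t$ and $\xi=\zeta$ cut the square into four triangles and two rectangles. Each piece is the image of a fixed polygon under an affine map whose coefficients are affine in $t$. The integrand is smooth on each piece. It follows that $I$ is smooth on the closed interval $[0,1]$, and that $I^\eta(t)$ is jointly smooth in $(\eta,t)$ for small $\eta$. For such $\eta$, it also follows that $I\to I^\eta$ in $\mathcal C^5[0,1]$ as $\ell\to0$.

*Step 3: the leading term.* Let $J=\partial_\eta I^\eta|_{\eta=0}$. Differentiate under the integral in the variables $(h,\theta)$. Rows with one branch again contribute zero. On each of the six pieces, the integrand is a polynomial of degree at most six in $(\xi,\zeta,t)$, and the Jacobian from $(h,\theta)$ is constant. So $J$ is a polynomial of degree at most eight on $[0,1]$.

Costs are Lipschitz, so $J(t)=O(t^3)$. Oddness and periodicity give $J(1-t)=-J(t)$. These properties force
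$$J(t)=j(s)\,t^3(1-t)^3(1-2t).$$

To find $j(s)$, note that $t^{-3}I^\eta(t)\to-\iint(\partial_\theta\phi_h)^3$ as $t\downarrow0$. Put $G_+=(1+\eta)\|\theta\|^2$ and $G_-=(1-\eta)\|\theta-s\|^2$. Integrate first in $h$, and discard the terms that are odd about $0$ or about $s$. This gives
$$\iint(\partial_\theta\phi_h)^3=\int_0^1\big(G_-G_+'^{\,3}+G_+G_-'^{\,3}\big)d\theta=32\,\eta(1-\eta^2)\int_{-1/2}^{1/2}\theta^3\|\theta-s\|^2d\theta .$$
The last integral equals $(2s-1)\big(1-(2s-1)^4\big)/320$. Hence
$$j(s)=\tfrac1{10}(1-2s)\big(1-(1-2s)^4\big),$$
which is nonzero for $s\notin\{0,\frac12\}$.

*Step 4: Fourier coefficients.* Let $q=t(1-t)$. The Bernoulli polynomials of degrees four and six are $\mathsf B_4=q^2-\frac1{30}$ and $\mathsf B_6=\frac1{42}-\frac12q^2-q^3$. Their classical Fourier series give
$$\frac{J'}{j(s)}=3q^2-14q^3=10\,\mathsf B_4+14\,\mathsf B_6=-\frac{30}{\pi^4}\sum_{k\ge1}\Big(\frac1{k^4}-\frac{21}{2\pi^2k^6}\Big)\cos2\pi kt .$$
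Put $R=(I/\eta-J)/j(s)$. By Step 2, $\|R\|_{\mathcal C^5[0,1]}$ is as small as we wish if first $|\eta|<\eta_0(s)$ and then $\ell$ is small. Moreover, $R$ and its first two derivatives vanish at $0$ and $1$. Four integrations by parts therefore bound the $k$-th cosine coefficient of $R'$ by an absolute constant times $\|R\|_{\mathcal C^5}k^{-4}$. The claim follows with
$$\gamma=-30\pi^{-4}\,\Gamma\ell^8\,\eta\,j(s),$$
which has the sign of $\eta(2s-1)$. ∎
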